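# A Tight Information-Computation Gap for Learning Halfspaces with Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given unlimited time, homogeneous halfspaces in $\mathbb R^d$ can be learned under $(\alpha,A)$-Tsybakov noise from $d\,(A/\epsilon)^{O(1/\alpha)}$ samples. The polynomial-time algorithms of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis use $(dA/\epsilon)^{O(1/\alpha)}$ samples for well-behaved marginals and $\mathrm{poly}(d)(A/\epsilon)^{O(1/\alpha^2)}$ for log-concave ones. We determine how far these bounds can be improved, with hardness measured by low-degree tests and statistical queries.

*The best efficient bound of the form $d^{c}(A/\epsilon)^{O(1/\alpha)}$ has $c=3/2$, up to logarithmic factors.* The lower bound holds for the Gaussian marginal, with $\alpha$ tending slowly to zero. The matching algorithm handles every well-behaved marginal and needs only four bounded moments.

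For fixed $\alpha$ and $\epsilon$ we find a phase transition in the number $p\ge4$ of bounded moments. *Efficient learning takes $\widetilde\Theta(d^{3/2})$ samples if $p<1+1/\alpha$, and $\widetilde O(d)$ samples if $p>1+1/\alpha$.*

## 1 Introduction

This paper shows that computational efficiency has a polynomial cost in samples for halfspaces with Tsybakov noise, and it identifies that cost. We first recall the model.

### 1.1 Background

A homogeneous halfspace is a function $h_w(x)=\mathrm{sign}\langle w,x\rangle$. Tsybakov's condition [Tsy04] lets an adversary make labels almost uninformative, but only on a small part of the space. Throughout, $\alpha\in(0,1)$ and $\gamma=1/\alpha-1$.

**Definition 1.1 (Tsybakov noise).** A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ is an *$(\alpha,A)$-instance* with target $f=h_{w^*}$, $\|w^*\|=1$, if the signal $\zeta(x)=f(x)\mathbf E[y\mid x]$ satisfies $\Pr[\zeta\le 2u]\le Au^{1/\gamma}$ for $0<u\le1/2$. Equivalently,
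$$\Pr[\zeta(x)\le 2(q/A)^\gamma]\le q\qquad(0<q<1).\tag{1}$$
A learner must output $h$ with $\Pr[h\ne f]\le\epsilon$, with probability at least $9/10$.

**Definition 1.2 (Well-behaved marginals).** Let $\kappa_p=\sup_{\|u\|=1}(\mathbf E|\langle u,x\rangle|^p)^{1/p}$. An isotropic distribution is *well-behaved* if $\kappa_4$ is bounded and every 3-dimensional projection has a density that is at most $U$ everywhere and at least $L$ on the ball of radius $R$ about the origin. We treat $L,R,U,\kappa_4$ as constants.

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ20] gave the first polynomial-time learners in this model. They also assume sub-exponential tails with a parameter $\beta$, so that $\kappa_p=O(\beta p)$. Their sample complexity is $\beta^4(dA/\epsilon)^{O(1/\alpha)}$ in general, and $\mathrm{poly}(d)(A/\epsilon)^{O(1/\alpha^2)}$ for isotropic log-concave marginals. Empirical risk minimization needs only $d\,(A/\epsilon)^{O(1/\alpha)}$ samples. We ask whether an efficient algorithm can match it.

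### 1.2 Our Contributions

Our lower bounds apply even to deciding whether one given halfspace is the target, which is the certification task underlying [DKKTZ20].

**Definition 1.3 (Hardness).** A class of instances is *$N$-hard* if it contains an instance $\mathcal D_0$ and a randomly chosen instance $\mathcal D_v$, whose targets satisfy $\Pr_{\mathcal D_v}[f_v\neq f_0]\ge3\epsilon$, such that the following hold for every even $D\le d^{1/3}$. Here $c,C>0$ are absolute constants.

1. *(Low-degree tests.)* Let $n\le cN/\sqrt D$, and let $\Psi$ be any sum of square-integrable functions that each depend on at most $D$ of $n$ samples. Then
$$|\mathbf E_v\mathbf E_{\mathcal D_v^n}\Psi-\mathbf E_{\mathcal D_0^n}\Psi|\le 0.1\sqrt{\mathbf{Var}_{\mathcal D_0^n}\Psi}.$$
2. *(Statistical queries.)* An algorithm that distinguishes $\mathcal D_0$ from $\mathcal D_v$ with probability $2/3$, by querying expectations of $[-1,1]$-valued functions, needs either $2^D/4$ queries or a query of tolerance below $CD^{3/4}/\sqrt N$.

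Item 1 covers all polynomials of degree $D$. Any learner yields a distinguisher, because its output differs from $f_0$ on mass at most $\epsilon$ under $\mathcal D_0$ and at least $2\epsilon$ under $\mathcal D_v$. Checking this takes $O(1/\epsilon)$ more samples, or one query of tolerance $\epsilon/3$. Hardness in this sense is the standard evidence that polynomial time requires $\widetilde\Omega(N)$ samples [KWB19, BBHLS21]. It is not a proof against all algorithms.

**Theorem 1.4 (Gaussian marginals).** *Let $A\ge2$, $\epsilon\le1/16$, and let $\alpha$ be below an absolute constant. The $(\alpha,A)$-instances with marginal $\mathcal N(0,I)$ are $\min\{d^{3/2},\ d\,\alpha^{-1/(2\alpha)}\}$-hard.*

Take $A=2$, $\epsilon=1/16$ and $1/\alpha=2\log d/\log\log d$. Then $d^{1+o(1)}$ samples suffice information-theoretically, yet the problem is $d^{3/2}$-hard. This excludes every bound $d^{c}(A/\epsilon)^{O(1/\alpha)}$ with $c<3/2$. With heavier tails, the same gap appears at constant $\alpha$.

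**Theorem 1.5 (Phase transition).** *Fix $p\ge4$, $\epsilon\le1/16$, and $\alpha,A$ with $A^\gamma\ge e^{16}$. Consider well-behaved $(\alpha,A)$-instances with $\kappa_p=O(1)$.*

1. *If $p<1+1/\alpha$, they are $d^{3/2}$-hard, for suitable constants $L,R,U,\kappa_p$.*
2. *If $p>1+1/\alpha$, they are learnable in polynomial time from $O(d\log^2d)$ samples.*

The hard marginals in item 1 are sub-exponential with $\beta=d^{O(\alpha)}$. So the general bound of [DKKTZ20, Theorem 5.1] cannot be lowered to $\beta^{O(1)}d^cF(\alpha,A,\epsilon)$ with $c<3/2$, for any function $F$.

The next theorem shows that both lower bounds are tight in $d$.

**Theorem 1.6 (Matching algorithm).** *Well-behaved $(\alpha,A)$-instances are learnable from $n=\widetilde O(d^{3/2})(A/\epsilon)^{O(1/\alpha)}$ samples in time $\mathrm{poly}(n)$. For sub-exponential marginals, $n=\widetilde O(d)\,(\beta A/(\alpha\epsilon))^{O(1/\alpha)}$ also suffices.*

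This improves both main theorems of [DKKTZ20]. For fixed $A,\epsilon$ and Gaussian or isotropic log-concave marginals, the efficient sample complexity is thus $\min\{d^{3/2},\,d\,\alpha^{-\Theta(1/\alpha)}\}$, up to a factor $2^{O(1/\alpha)}\mathrm{polylog}(d)$. We do not determine the constants in these $1/\alpha$ exponents, or the endpoint $p=1+1/\alpha$.

### 1.3 Overview of Techniques

Fix a candidate halfspace and slice the space parallel to its boundary. On the slice at rescaled distance $s$, the target is $\mathrm{sign}(s+t)$, where $t$ is the coordinate in an unknown direction. The warm start of [DKKTZ20, Lemma 4.9] detects this direction with the quadratic $(s+t)(1-st)$. It has mean zero, and it has the sign of the target except where $t>1/s$.

That exception forces [DKKTZ20] to use a thin band, and we show that this is unavoidable. We put extra signal beyond $1/s$ and next to the decision boundary. This cancels the degree-1 Chow parameters on every slice, and the degree-2 Chow parameters on every slice with $s\ge s_0$. On the remaining band, the Tsybakov condition allows a signal as small as $s_0^\gamma$. A test must then pay for this tiny signal or use third moments, which costs $d^{3/2}$ samples. The tails of the marginal determine how small $s_0$ can be.

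The adversary cannot go on to cancel degree 3, because a cubic $(s+t)\sigma(t)$ with $\sigma\ge0$ has the right sign everywhere. Our algorithm uses such cubics as cutting planes for a semidefinite relaxation of $w^*$.

### 1.4 Related Work

The certificate framework comes from [DKTZ20], which gave a quasi-polynomial algorithm. Efficient learners with near-linear dependence on $d$ were given under sub-exponential tails for $\alpha>1/2$ [ZL21] and for $\alpha>1/3$ [LZ24].

The closest lower bounds concern other models: arbitrary marginals [NT22], biased Massart halfspaces or noise exactly $1/2$ [DKKTZ22], and margin halfspaces with random classification noise [DDKWZ23]. We know of no earlier lower bound that is superlinear in $d$ for the setting of [DKKTZ20].

We use the hidden-direction method of [DKS17]. The principle that cancelling all moments below order $k$ forces $d^{k/2}$ samples is developed for single-index models in [DPLB24]. Our passage from correlations to hardness follows [BBHLS21]. The new ingredient is the cancellation under the Tsybakov condition. On the algorithmic side, the Rademacher analysis of a relaxed tensor norm is modeled on [BM16], with the Cauchy–Schwarz and decoupling steps of [HSS15, GM15].

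### 1.5 Structure of This Paper

Section 2 collects tools. Section 3 proves the lower bounds, and Section 4 gives the algorithm. One concentration argument is deferred to Appendix A.

## 2 Preliminaries

We assume $d\ge4$, $\epsilon\le 1/2$ and, without loss of generality, $R\le1$. Norms of matrices are operator norms, except that the moment tensors $M_j$ below carry the Frobenius norm. We write $\varphi$ for the standard normal density and $\mathsf h_j$ for the orthonormal Hermite polynomials. Mehler's formula gives
$$\sum_j\mathsf h_j(t)^2u^j=(1-u^2)^{-1/2}e^{t^2u/(1+u)}\qquad(0\le u<1).$$

By (1), any set $S$ of mass $q$ has
$$\mathbf E[\zeta\mathbb 1_S]\ge(q/2A)^{1/\alpha}.\tag{2}$$
Together with the VC inequality, this gives the bound for empirical risk minimization quoted above.

A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most 4 in $w\in\mathbb R^d$, such that $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}g^2\ge0$ and $\tilde{\mathbf E}[(\|w\|^2-1)g]=0$ whenever $\deg g\le2$. These conditions form a semidefinite program, and they imply the Cauchy–Schwarz inequality for such $g$. Put
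$$M_j=\tilde{\mathbf E}\,w^{\otimes j},\qquad m_j(x)=\tilde{\mathbf E}\langle w,x\rangle^j .$$
Cauchy–Schwarz gives $\|M_j\|\le1$ and $|m_j|\le m_4^{j/4}$ for $j\le3$.

**Fact 2.1.** Let $\varepsilon_i,\varepsilon'_i,\varepsilon_{ij}$ be independent uniform signs.

- (a) [Tro15] For independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le B$, with probability $1-\eta$ we have $\|\sum X_i\|\le2\|\sum\mathbf EX_i\|+O(B\log(m/\eta))$.
- (b) [Tro15] For fixed symmetric $m\times m$ matrices, $\mathbf E\|\sum\varepsilon_iX_i\|\le\sqrt{2\log 2m}\,\|\sum X_i^2\|^{1/2}$.
- (c) [FR13, Chapter 8] For fixed matrices, $\mathbf E\|\sum_{i\ne j}\varepsilon_i\varepsilon_jX_{ij}\|\le4\,\mathbf E\|\sum_{i\ne j}\varepsilon_i\varepsilon'_jX_{ij}\|$.
- (d) [Mau16] For $B$-Lipschitz $\psi_i:\mathbb R^m\to\mathbb R$ and a bounded set of tuples $(z_1,\dots,z_n)$ of vectors in $\mathbb R^m$, we have $\mathbf E\sup_z\sum_i\varepsilon_i\psi_i(z_i)\le\sqrt2B\,\mathbf E\sup_z\sum_{i,j}\varepsilon_{ij}z_{ij}$.

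## 3 Hardness of Certifying Non-Optimality

In this section $c,C$ are absolute constants. The main result is the following.

**Theorem 3.1.** *Let $\alpha\le1/3$, $A^\gamma\ge e^{16}$ and $\tau=16\epsilon\le1$.*

**(G)** *The $(\alpha,A)$-instances with marginal $\mathcal N(0,I)$ are $N$-hard for*
$$N=\min\Big\{d^{3/2},\ \frac d\tau\Big(\frac A\tau\Big)^{2\gamma}\Big(\frac\gamma{16}\log\frac A\tau\Big)^{\gamma-1/2}\Big\}.$$

**(H)** *There is a $d^{3/2}$-hard class of $(\alpha,A)$-instances whose marginals are isotropic and satisfy the density bounds of Definition 1.2 with absolute constants. They have $\kappa_p=O_{p,\alpha}(1)$ for all $p<1+1/\alpha$, and $\beta=O(d^{1/(4\gamma-2)})$.*

Part (G) implies Theorem 1.4. Part (H) implies Theorem 1.5(1), since $4\le p<1+1/\alpha$ forces $\alpha<1/3$.

### 3.1 Intuition and Roadmap of the Proof

Slice $s$ will have signal about $s^\gamma$. Cancelling its first two moments takes a bump of mass $s^{\gamma-1}$ and width $s$ next to the boundary, and a bump of mass $s^{\gamma+1}$ at distance $1/s$ (Section 3.2).

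The first bump fits under a bounded density because $\gamma\ge2$. The second fits under a Gaussian tail once $s\gtrsim\sqrt\alpha$. If we instead add it to the marginal, it contributes $\int s^{\gamma+1-p}\,ds$ to the $p$-th moment, which is finite exactly when $p<1+1/\alpha$. Section 3.3 verifies these claims, and Section 3.4 bounds the correlation between instances.

We fix the cutoff
$$s_0=\frac4{\sqrt{\gamma\log(A/\tau)}}\ \text{ in case (G)},\qquad s_0=d^{-1/(4\gamma-2)}\ \text{ in case (H)}.$$
In both cases $s_0\le1$.

### 3.2 Cancelling Two Moments on a Slice

For $s>0$ put $r=\min(s,1)$. Let $I_s$ be the uniform density on $[-r,0]$, and let $F_s$ be the uniform density on $[4/r-1,\,4/r+1]$. Both are supported where $s+t\ge0$.

**Lemma 3.2.** *There are $a_s\in[0,4/r]$ and $b_s\in[0,r/3]$, with $b_s=0$ for $s<s_0$, such that*
$$g_s(t)=\mathrm{sign}(s+t)\varphi(t)+a_sI_s(t)+b_sF_s(t)$$
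*satisfies $\int t\,g_s=0$. Moreover, $\int(t^2-1)g_s$ is zero for $s\ge s_0$, and has absolute value at most $3/s$ for $s<s_0$.*

*Proof.* Direct integration gives
$$\int t\,g_s=2\varphi(s)-\frac{a_sr}2+\frac{4b_s}r,$$
$$\int(t^2-1)g_s=-2s\varphi(s)-a_s\Big(1-\frac{r^2}3\Big)+b_s\Big(\frac{16}{r^2}-\frac23\Big).$$
The first integral vanishes for $a_s=4\varphi(s)/r+8b_s/r^2$. With this choice, the second vanishes for
$$b_s=\varphi(s)\,r\,\frac{sr+2-2r^2/3}{4+r^2},$$
and we use this value when $s\ge s_0$. Since $\varphi\le0.4$ and $s\varphi(s)\le1/4$, we get $0\le b_s\le0.27r$ and hence $a_s\le4/r$.

For $s<s_0$ we have $r=s$ and $b_s=0$, so the second integral has absolute value at most $1/2+1.6/s\le 3/s$. ∎

### 3.3 The Hard Instances

Write $x=(x_0,z)\in\mathbb R\times\mathbb R^{d-1}$. Draw $v$ uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$ and put $t=\langle v,z\rangle$. The targets are
$$f_0=\mathrm{sign}(x_0),\qquad f_v=\mathrm{sign}(x_0+\tau t).$$
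In all our distributions $x_0\sim\mathcal N(0,1)$, and $(x,y)$ has the same law as $(-x,-y)$. So we describe them only for $x_0>0$. Set
$$s=x_0/\tau,\qquad \xi=4\big(\min(x_0,1)/A\big)^\gamma,\qquad \mu_s=\xi g_s .$$
Since $\tau\le1$ and $\gamma\ge2$,
$$\xi\le4e^{-16}r^\gamma\le4e^{-16}r^2.\tag{3}$$

Next we choose the density $\pi_s$ of $t$ on slice $s$. In case (G), $\pi_s=\varphi$. In case (H),
$$\pi_s=\varphi+\xi b_s(F_s-P_s),$$
where $P_s$ vanishes outside $[-1,1]$ and on $[-1,1]$ is the quadratic with the same moments of orders $0,1,2$ as $F_s$. With $T=4/r$, its Legendre expansion gives $|P_s|\le\frac12+\frac32T+\frac{15}4T^2\le80/r^2$. By (3),
$$\tfrac34\varphi\le\pi_s-\xi b_sF_s\le\tfrac54\varphi\qquad\text{in case (H)}.\tag{4}$$
In both cases $\pi_s$ is a probability density with mean 0 and variance 1. The instances are defined as follows, given $x_0>0$.

- Under $\mathcal D_v$, we have $t\sim\pi_s$, the rest of $z$ is an independent standard Gaussian, and $\mathbf E[y\mid x]=\mu_s(t)/\pi_s(t)$.
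- Under $\mathcal D_0$, $z$ is standard Gaussian and $\mathbf E[y\mid x]=\bar\mu_s:=\int\mu_s$.

**Lemma 3.3.** *$\mathcal D_0$ and $\mathcal D_v$ are $(\alpha,A)$-instances with targets $f_0$ and $f_v$. Also $|\bar\mu_s|\le1/2$ and $\Pr_{\mathcal D_v}[f_v\ne f_0]\ge3\epsilon$.*

*Proof.* We first check that $|\mu_s|\le\pi_s$. By (3),
$$\xi(\varphi+a_sI_s)\le\xi\varphi\cdot\Big(1+\frac4{r^2\varphi(1)}\Big)\le\frac\varphi4,$$
so $|\mu_s|\le\varphi/4+\xi b_sF_s$. In case (H) this is at most $\pi_s$ by (4).

In case (G) only $s\ge s_0$ needs an argument. There $\xi\le4e^{-16/r^2}$: for $s\ge1$ this is (3), and for $s<1$ we have $\xi\le4(\tau/A)^\gamma=4e^{-16/s_0^2}$. On the support of $F_s$ we have $0<t\le5/r$, so $b_sF_s\le\frac12e^{12.5/r^2}\varphi$. Hence $\xi b_sF_s\le\varphi/2$, as needed.

The function $\mu_s$ has the sign of $s+t$, and $|\mu_s|\ge\xi(\varphi+b_sF_s)\ge\xi\pi_s/2$. So $\zeta\ge\xi/2$ under $\mathcal D_v$. For $\mathcal D_0$, the identity $\int t\mu_s=0$ gives
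$$s\bar\mu_s=\int(s+t)\mu_s=\int|s+t|\,|\mu_s|\ge\xi\int|s+t|\,\varphi\ge\xi s .$$
Thus $\xi\le\bar\mu_s\le\xi(1+a_s+b_s)\le1/2$, and again $\zeta\ge\xi/2$. Under either distribution, for $q<1$,
$$\Pr[\zeta\le2(q/A)^\gamma]\le\Pr[|x_0|\le q]\le q,$$
which is (1).

Finally, the targets differ on a set of Gaussian measure $\arctan(\tau)/\pi\ge\tau/4=4\epsilon$, and $\pi_s\ge\frac34\varphi$. ∎

**Lemma 3.4.** *In case (H), the marginal of $\mathcal D_v$ has the properties listed in Theorem 3.1.*

*Proof.* Given $x_0$, the vector $z$ has mean zero and identity covariance, so $x$ is isotropic. Its density is at least $3/4$ of the Gaussian density, which provides $L$ and $R$.

Since $\xi b_s\le r^3$, (4) gives $\pi_s(t)\le C(1+|t|)^{-3}$. So the law of $x$ is at most $C$ times the law in which $t$ has density $(1+|t|)^{-3}$ and the orthogonal coordinates are independent standard Gaussians. Under that law, a 3-dimensional projection is the image of four independent variables, each with density at most 1, under a $3\times4$ matrix with orthonormal rows. By Cauchy–Binet, some $3\times3$ minor has absolute value at least $1/2$. Conditioning on the remaining variable bounds the density by 2. This provides $U$.

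For the moments, (3) and (4) give
$$\mathbf E|t|^p\le O_p(1)+\mathbf E[\xi b_s(5/r)^p]\le O_p\big(1+\mathbf E\,r^{\gamma+1-p}\big).$$
Since $\min(|x_0|,1)\le r\le1$, this is $O_{p,\alpha}(1)$ when $p<\gamma+2=1+1/\alpha$. The far bumps lie in $|t|\le5/s_0$, so $t$ is sub-exponential with parameter $O(1/s_0)$. The component of $x$ orthogonal to $(0,v)$ is standard Gaussian, so the triangle inequality extends both bounds to all directions. ∎

### 3.4 Pairwise Correlations

Let $\Lambda_v=d\mathcal D_v/d\mathcal D_0$ and $K(v,v')=\mathbf E_{\mathcal D_0}[(\Lambda_v-1)(\Lambda_{v'}-1)]$. Put
$$\rho=\langle v,v'\rangle,\qquad\lambda=\tau(\tau/A)^{2\gamma}s_0^{2\gamma-1}.$$

**Lemma 3.5.** $|K(v,v')|\le C\lambda\rho^2+C|\rho|^3\exp(25d^{1/3}|\rho|)$.

*Proof.* For $x_0>0$ we have $\Lambda_v=(\pi_s+y\mu_s)/((1+y\bar\mu_s)\varphi)$, evaluated at $t$. Write $\hat g(j)=\int\mathsf h_jg$. Under $\mathcal D_0$, $z$ is a standard Gaussian independent of $(x_0,y)$. Expanding in Hermite polynomials therefore gives $K=\sum_{j\ge1}\lambda_j\rho^j$, with
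$$\lambda_j=\mathbf E_s\sum_{y=\pm1}\frac{(\hat\pi_s(j)+y\hat\mu_s(j))^2}{2(1+y\bar\mu_s)}\le2\,\mathbf E_s\big[\hat\pi_s(j)^2+\hat\mu_s(j)^2\big].$$
Here $s=|x_0|/\tau$ has density at most $\tau$. We have $\hat\pi_s(1)=\hat\pi_s(2)=0$, so Lemma 3.2 gives $\lambda_1=0$ and
$$\lambda_2\le C\tau\int_0^{s_0}(\tau s/A)^{2\gamma}s^{-2}\,ds\le C\lambda .$$

Now consider $j\ge3$. By Parseval's identity, any function bounded in absolute value by $2\varphi$ has $\sum_j\hat g(j)^2\le4$. This settles case (G). In case (H), each of $\pi_s,\mu_s$ is such a function plus $\xi b_sF_s$, so it remains to treat this bump for $s\ge s_0$.

Let $W=25/r^2$. Then $W\le25d^{1/3}$, and $t^2\le W$ on the support of $F_s$. We claim that
$$\sum_j\hat F_s(j)^2u^j\le2e^{Wu}\qquad(0\le u\le1).$$
For $u\le1/2$ this follows from Jensen's inequality and Mehler's formula. For $u>1/2$ the sum is at most $\int F_s^2/\varphi\le2e^{W/2}$. Taking $u=\max(|\rho|,1/W)$, we obtain
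$$\sum_{j\ge3}\hat F_s(j)^2|\rho|^j\le(|\rho|/u)^3\cdot2e^{Wu}\le2e\,W^3|\rho|^3e^{W|\rho|}.$$
Since $(\xi b_s)^2W^3\le r^6W^3=25^3$, the lemma follows. ∎

### 3.5 Proof of Theorem 3.1

Let $N=\min\{d^{3/2},d/\lambda\}$. In case (G) this is the stated value. In case (H) we have $\lambda\le d^{-1/2}$, so $N=d^{3/2}$.

For independent $v,v'$, the variable $\rho$ is sub-Gaussian with variance proxy $1/(d-1)$. For $k\le d^{1/3}$ this gives
$$\|\rho\|_{L^{6k}}\le C\sqrt{k/d},\qquad\|\exp(25d^{1/3}|\rho|)\|_{L^{2k}}\le C.$$
By Lemma 3.5 and Hölder's inequality,
$$\|K\|_{L^k}\le C\big(\lambda k/d+(k/d)^{3/2}\big)\le Ck^{3/2}/N.\tag{5}$$

*Low-degree tests.* The likelihood ratio of $n$ samples is $\sum_{S\subseteq[n]}\mathbf E_v\prod_{i\in S}(\Lambda_v(x_i,y_i)-1)$. The terms are orthogonal under $\mathcal D_0^n$, and the term indexed by $S$ has squared norm $\mathbf EK^{|S|}$. Terms with $|S|>D$ are orthogonal to $\Psi$. By Cauchy–Schwarz, the squared difference of means in Definition 1.3 is at most $\mathbf{Var}\,\Psi$ times
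$$\sum_{k=1}^D\binom nk\mathbf EK^k\le\sum_{k=1}^D\Big(\frac{Cn\sqrt k}N\Big)^k .$$
This is at most $0.01$ when $n\le cN/\sqrt D$.

*Statistical queries.* For a query $|\psi|\le1$ and even $D$, with inner products taken under $\mathcal D_0$,
$$\mathbf E_v\langle\Lambda_v-1,\psi\rangle^D=\big\langle\mathbf E_v(\Lambda_v-1)^{\otimes D},\psi^{\otimes D}\big\rangle\le(\mathbf EK^D)^{1/2}.$$
Suppose the tolerance is at least $2\|K\|_{L^D}^{1/2}$. By Markov's inequality, $\mathbf E_{\mathcal D_0}\psi$ is a valid answer for all but a $2^{-D}$ fraction of the $v$. With fewer than $2^D/4$ queries, the entire transcript of such answers is valid for $\mathcal D_v$ with probability at least $3/4$. The two acceptance probabilities then differ by at most $1/4<1/3$, and (5) gives the stated tolerance.

Together with Lemmas 3.3 and 3.4, this proves the theorem. ∎

## 4 A Matching Algorithm

In this section $c,C$ may depend on $L,R,U,\kappa_4$. The algorithm is given the parameters of the instance.

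**Theorem 4.1.** *Well-behaved $(\alpha,A)$-instances can be learned from $n$ samples in time $\mathrm{poly}(n)$ in each of the following cases.*

- *$(k=3)$ Always, with $n=d^{3/2}\log^2d\cdot(CA/\epsilon)^{C/\alpha}$.*
- *$(k=2)$ If $p\ge4$ and $\iota:=1-\frac1{\alpha(p-1)}>0$, with $n=d\log^2d\cdot\big(CA\kappa_p/(\iota\epsilon)\big)^{C/(\alpha\iota)}$.*

The condition $\iota>0$ says that $p>1+1/\alpha$, so Theorem 1.5(2) follows. Theorem 1.6 follows as well, taking $p=1+3/\alpha$ for its second statement.

### 4.1 Intuition and Roadmap of the Proof

We maintain a pseudo-expectation as our guess for $w^*$. If it is spread out, we attach to each sample a polynomial $q_x$ of degree $k$ with pseudo-mean zero, such that $q_x(t)$ has the sign of $t$ (for $k=2$, outside a far tail). The average of $y\,q_x(\langle w,x\rangle)$ is then zero for our guess and positive at $w^*$, which gives a cutting plane. Always choosing the feasible point of least norm prevents the guess from concentrating on a wrong vector.

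The accuracy $\theta$ and the band width $b$ are
$$k=3:\ \ \theta=c\epsilon^3,\ \ b=\theta^{52};\qquad\quad k=2:\ \ \theta=\frac{c\epsilon^3}{A\kappa_p},\ \ b=\Big(\frac{\iota\theta^7}{A\kappa_p^2}\Big)^{2/\iota},$$
with $c$ sufficiently small. For a small constant $c_0$ and a large constant $C_0$, set
$$\nu=(c_0b/A)^{1/\alpha},\qquad\omega=\nu^{C_0},\qquad\Gamma=d/\omega,\qquad n=\lceil d^{k/2}\log^2d/\omega^{5}\rceil.$$
This $n$ is within the bounds of Theorem 4.1.

Draw $n$ samples and replace every $x_i$ with $\|x_i\|^2>\Gamma$ by $0$. Write $\hat{\mathbf E}$ and $\hat{\mathbf P}$ for averages over the resulting sample. In this section $t=\langle w^*,x\rangle$. Let $\mathcal K$ be the set of pseudo-expectations with $\hat{\mathbf E}\,m_4\le200\kappa_4^4$.

**Algorithm 1.** Set $j_*=4-k$ and $\mathcal K'=\mathcal K$, and repeat the following steps.

1. Find $\tilde{\mathbf E}\in\mathcal K'$ minimizing $\Phi=\|M_{j_*}\|^2+\theta^2\sum_{j=1}^3\|M_j\|^2$.
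2. If $\|M_{j_*}\|^2>1-\theta^2$, return $M_{j_*}$.
3. Otherwise form the polynomials $q_x$ from $\tilde{\mathbf E}$, by (7) if $k=3$ and by (8) if $k=2$. Keep in $\mathcal K'$ only those $\tilde{\mathbf E}'$ with $\hat{\mathbf E}\big[y\,\tilde{\mathbf E}'q_x(\langle w,x\rangle)\big]\ge\nu^6$.

For a given $\tilde{\mathbf E}$, let $u=M_1/\|M_1\|$ (or $u=e_1$ if $M_1=0$) and $a(x)=\langle u,x\rangle$. Thus $m_1=\|M_1\|\,a$.

### 4.2 Properties of the Sample

A *slab set* is an intersection of at most three sets, each of the form $\{|\langle g,x\rangle|\le r\}$ or the complement of such a set.

**Lemma 4.2.** *With probability at least $0.95$, the unlabeled sample satisfies the following.*

- *(E1) $|\hat{\mathbf P}(S)-\Pr_{\mathcal D}(S)|\le2\omega$ for every slab set $S$.*
- *(E2) $\hat{\mathbf P}[\zeta\le2(c_0b/A)^\gamma]\le2c_0b$, with $\zeta$ evaluated at the original points.*
- *(E3) $\hat{\mathbf E}\,t^4\le100\kappa_4^4$ and $\|\hat{\mathbf E}\,xx^\top\|\le3$.*
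- *(E4) $\mathbf E_\varepsilon\sup_{\mathcal K}\frac1n\sum_i\varepsilon_i\,g(x_i)\le\omega$ for each $g\in\{a,m_1,\dots,m_k\}$.*

The proof is in Appendix A, and we assume these properties from now on. By (E2), every subset $J$ of the sample satisfies
$$\hat{\mathbf P}(J)\ge4c_0b\ \Longrightarrow\ \hat{\mathbf E}[\zeta\mathbb 1_J]\ge\nu.\tag{6}$$
We take $c_0$ small enough that (6) applies to the sets of mass $cb$ found below.

**Lemma 4.3.** *Let $\delta=\theta^3$, $\sigma=c\delta^2/\log(1/b)$ and $\phi=\|\mathrm{proj}_{u^\perp}w^*\|$. If $u^\top M_2u\le1-\delta^2$, then*
$$\hat{\mathbf P}\big[\,|a|\le b,\ \ m_2\ge\sigma,\ \ |t|> c\max(\phi,b)\,\big]\ge cb .$$

*Proof.* We use an elementary observation. On a box $\prod_j[-r_j,r_j]$, a nonzero linear function $\sum_j\ell_jx_j$ has absolute value at most $\frac14\max_j|\ell_j|r_j$ on at most a quarter of the volume.

Draw $g\sim\mathcal N(0,M_2)$. Since $\mathrm{tr}\,M_2=1$, we have $\mathbf E\|\mathrm{proj}_{u^\perp}g\|^2\ge\delta^2$. By Paley–Zygmund, $\|\mathrm{proj}_{u^\perp}g\|^2\ge\delta^2/2$ with probability at least $1/12$.

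For such a $g$, take a 3-dimensional space containing $u,g,w^*$, and in it the box $[-b,b]\times[-R/2,R/2]^2$ with first axis $u$. The projected density is at least $L$ on this box. By the observation, the slab set
$$\{|a|\le b,\ \ |\langle g,x\rangle|>\delta R/16,\ \ |t|>c\max(\phi,b)\}$$
contains half of the box. By (E1), its empirical mass is at least $LR^2b/2$.

Averaged over $g$, this mass is at least $LR^2b/24$. For fixed $x$ we have $\langle g,x\rangle\sim\mathcal N(0,m_2(x))$. So the points with $m_2<\sigma$ contribute at most $2\exp(-\delta^2R^2/(512\sigma))\le b^2$ to the average, and the remaining points have mass at least $cb$. ∎

### 4.3 Cubic Certificates

For $k=3$, define at each point $x$
$$H=\begin{pmatrix}m_1&m_2\\m_2&m_3\end{pmatrix},\qquad\Delta=-\det H,\qquad\chi=\Delta_+\cdot(2-b\|H\|_F)_+,$$
$$S=\chi\cdot\big(\|H\|_F^2\,I-\mathrm{tr}(H)\,H\big),\qquad q_x(t)=t\cdot(1,t)\,S\,(1,t)^\top.\tag{7}$$
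Then $\tilde{\mathbf E}\,q_x(\langle w,x\rangle)=\langle S,H\rangle=0$.

If $H$ has eigenvalues $\eta_1,\eta_2$, then $S$ has eigenvalues $\chi(\eta_2^2+\Delta)$ and $\chi(\eta_1^2+\Delta)$. Hence $S\succeq\chi\Delta I\succeq0$, and $\mathrm{sign}(t)q_x(t)\ge\chi\Delta|t|\ge0$ for all $t$.

**Lemma 4.4.** *If $\tilde{\mathbf E}\in\mathcal K$ and $\|M_1\|^2\le1-\theta^2$, then $\hat{\mathbf E}[\zeta\,\mathrm{sign}(t)q_x(t)]\ge\nu^5$.*

*Proof.* It suffices to find a $cb$ fraction of the sample on which $\Delta\ge b$, $\|H\|_F\le1/b$ and $|t|\ge cb$. On these points $\mathrm{sign}(t)q_x(t)\ge cb^3$, so (6) gives the lower bound $cb^3\nu\ge\nu^5$.

*Case 1: $u^\top M_2u\le1-\delta^2$.* By Markov's inequality and the definition of $\mathcal K$, at least half of the points of Lemma 4.3 have $m_4\le C/b$. For these points $\|H\|_F\le Cb^{-3/4}\le1/b$ and $|m_1m_3|\le Cb^{1/4}=C\theta^{13}$. Therefore
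$$\Delta\ge\sigma^2-C\theta^{13}\ge c\theta^{12}/\log^2(1/\theta)\ge b.$$

*Case 2: $u^\top M_2u>1-\delta^2$.* Write $\langle w,x\rangle=a\langle w,u\rangle+\langle w^\perp,x\rangle$, and let $e(x)=\tilde{\mathbf E}\langle w^\perp,x\rangle^2$. By (E3), $\hat{\mathbf E}\,e\le3\delta^2$.

Apply the box observation to the cube $[-R/2,R/2]^3$, followed by (E1) and Markov's inequality. This shows that a constant fraction of the sample has
$$c<|a|\le1,\qquad|t|>c,\qquad m_4\le C,\qquad e\le C\delta^2 .$$
At these points $\|H\|_F\le C$, and the triangle inequality gives $m_2\ge a^2-C\delta$. Moreover,
$$\tilde{\mathbf E}\big[(1\pm\langle w,u\rangle)\langle w,x\rangle^2\big]=\tfrac12\tilde{\mathbf E}\big[\|w\pm u\|^2\langle w,x\rangle^2\big]\ge0,$$
so $|m_3|\le|a|m_2+\sqrt{e\,m_4}\le|a|m_2+C\delta$. Since $|m_1|\le(1-\theta^2/2)|a|$ and $\delta=\theta^3$,
$$\Delta\ge m_2\big(m_2-(1-\theta^2/2)a^2\big)-C\delta\ge c\theta^2\ge b.\qquad∎$$

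### 4.4 Quadratic Certificates

For $k=2$ we adapt the quadratic of [DKKTZ20, Lemma 4.9]. With $[\cdot]_0^1$ denoting clipping to $[0,1]$, set
$$\chi=\big[2-|a|/b\big]_0^1\cdot\big[2m_2/\sigma-1\big]_0^1,\qquad q_x(t)=\chi\,t\,(1-m_1t/m_2),\tag{8}$$
where $q_x=0$ if $\chi=0$. Again $\tilde{\mathbf E}\,q_x(\langle w,x\rangle)=0$.

**Lemma 4.5.** *If $\tilde{\mathbf E}\in\mathcal K$ and $\|M_2\|^2\le1-\theta^2$, then $\hat{\mathbf E}[\zeta\,\mathrm{sign}(t)q_x(t)]\ge\nu^5$.*

*Proof.* Let $T=\sigma/(8b)$. We have $b^{\iota/2}\log(1/b)\le2/\iota$, and $\nu^{1/(p-1)}=(c_0b/A)^{1-\iota}$. So the choice of $b$ gives
$$\frac{4\kappa_p^2}T=\frac{C\kappa_p^2\,b\log(1/b)}{\theta^6}\le\frac{C\theta\,b^{1-\iota}}A\le C\theta\,\nu^{1/(p-1)}.\tag{9}$$
In particular $T\ge1$. Where $\chi>0$ we have $|m_1/m_2|\le1/(2T)$. Hence, for the event $Z=\{|t|>T,\ |a|\le2b\}$,
$$\mathrm{sign}(t)q_x(t)\ge\frac{\chi|t|}2-\frac{t^2}{2T}\mathbb 1_Z .$$

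Lemma 4.3 applies, because $u^\top M_2u\le\|M_2\|\le1-\delta^2$. By (6), the first term contributes at least $c\max(\phi,b)\nu$ to the quantity we are bounding.

For the second term, integrate (E1) over the level sets of $\min(t^2,\omega^{-1/2})\mathbb 1_Z$, and use (E3) where $t^2>\omega^{-1/2}$. This gives
$$\hat{\mathbf E}[t^2\mathbb 1_Z]\le\mathbf E[t^2\mathbb 1_Z]+C\sqrt\omega .$$
On $Z$ we have $|\langle\mathrm{proj}_{u^\perp}w^*,x\rangle|\ge|t|-2b\ge|t|/2$. Using (9),
$$\frac{\mathbf E[t^2\mathbb 1_Z]}T\le\frac{(2\phi\kappa_p)^p}{T^{p-1}}\le\phi\Big(\frac{4\kappa_p^2}T\Big)^{p-1}\le C\theta\phi\nu .$$
Since $\theta$ is small, the total is at least $cb\nu-C\sqrt\omega\ge\nu^5$. ∎

### 4.5 Proof of Theorem 4.1

*The cuts keep $w^*$.* In both (7) and (8), $q_x$ has no constant term. Its coefficients are functions of $(a,m_1,\dots,m_k)$ that are bounded by $b^{-C}$ and are $b^{-C}$-Lipschitz.

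Condition on the unlabeled sample, and let $\bar y$ denote the conditional mean of a label. Then $\bar y\,q_x(t)=\zeta\,\mathrm{sign}(t)q_x(t)$ at every sample point. We bound
$$\sup_{\mathcal K}\hat{\mathbf E}[(\bar y-y)q_x(t)].$$
Let $B=\omega^{-1/4}$. By (E3), the points with $|t|>B$ contribute at most $Cb^{-C}/B$. For the other points, $q_x(t)$ is bounded by $Cb^{-C}B^3$ and has the same Lipschitz constant in $(a,m_1,\dots,m_k)$. Symmetrization, Fact 2.1(d) and (E4) bound the expected supremum of their contribution by $Cb^{-C}B^3\omega$. By the bounded-differences inequality, a bound of the same order holds with probability $0.99$.

The whole supremum is then at most $Cb^{-C}\omega^{1/4}\le\nu^5/2$. By Lemmas 4.4 and 4.5, evaluation at $w^*$ gives every possible cut a value of at least $\nu^5/2>\nu^6$. It also belongs to $\mathcal K$ by (E3), so it always remains in $\mathcal K'$.

*Termination.* The objective $\Phi$ is a squared Euclidean norm of $M=(M_1,M_2,M_3)$. If $M$ minimizes it over the convex set $\mathcal K'$, then
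$$\Phi(M'-M)\le\Phi(M')-\Phi(M)\qquad\text{for all }M'\in\mathcal K'.\tag{10}$$
A cut is a linear functional of norm $\mathrm{poly}(n)$. It vanishes at the current iterate and is at least $\nu^6$ at the next one. By (10), each round increases $\Phi$ by $1/\mathrm{poly}(n)$. Since $\Phi\le2$, there are $\mathrm{poly}(n)$ rounds.

Each round solves a semidefinite program. Evaluation at $w^*$ satisfies all its linear inequalities with slack $1/\mathrm{poly}(n)$, and the argument tolerates inverse-polynomial errors. So the ellipsoid method suffices.

*Accuracy.* At termination, apply (10) with $M'$ the moments of $w^*$:
$$\|M_{j_*}-(w^*)^{\otimes j_*}\|^2\le(1+3\theta^2)-(1-\theta^2)=4\theta^2.$$
For $k=3$, output $\hat w=M_1/\|M_1\|$, which is within $4\theta$ of $w^*$.

For $k=2$, a top unit eigenvector $\hat w$ of $M_2$ is within $4\theta$ of one of $\pm w^*$. To choose its sign, consider
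$$V=\mathbf E\big[y\,h_{\hat w}(x)\,\mathbb 1\{|\langle\hat w,x\rangle|>R/4\}\big],$$
which is odd in $\hat w$. For the correct sign, (2) and Markov's inequality give
$$V\ge(c/A)^{1/\alpha}-2(16\theta\kappa_p/R)^p\ge\tfrac12(c/A)^{1/\alpha},$$
because $p>1+1/\alpha$ and $\theta A\kappa_p$ is small. So $(CA)^{2/\alpha}$ fresh samples determine the sign with probability $0.99$.

Finally, project onto a 3-dimensional space containing $\hat w$ and $w^*$, and split the disagreement region at radius $r=\theta^{-1/5}$. This gives
$$\Pr[h_{\hat w}\ne f]\le CU\theta r^3+3/r^2\le C\theta^{2/5}\le\epsilon .$$
The total failure probability is below $1/10$. ∎

## Appendix A. Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.2

Truncation changes the marginal by at most $d/\Gamma=\omega$ in total variation, and it does not increase any absolute moment. Slab sets have VC dimension $O(d)$, so the VC inequality gives (E1). Hoeffding's inequality and (1) give (E2). Markov's inequality and Fact 2.1(a) give (E3).

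For $g=a$ or $g=m_1$, the supremum in (E4) is at most $\|\frac1n\sum\varepsilon_ix_i\|$. For $g=m_2$, it is at most $\|\frac1n\sum\varepsilon_ix_ix_i^\top\|$, since $M_2\succeq0$ has trace 1. By Fact 2.1(b) and (E3), both have expectation $O(\sqrt{\Gamma\log d/n})\le\omega$.

It remains to treat $g=m_3$ when $k=3$. Write $\ell_i=\langle w,x_i\rangle$ and $G_{ij}=\langle x_i,x_j\rangle$. Cauchy–Schwarz gives
$$\Big(\sum_i\varepsilon_im_3(x_i)\Big)^2=\Big(\tilde{\mathbf E}\Big\langle w,\sum_i\varepsilon_i\ell_i^2x_i\Big\rangle\Big)^2\le\sum_{i,j}\varepsilon_i\varepsilon_jG_{ij}\,\tilde{\mathbf E}[\ell_i^2\ell_j^2].\tag{11}$$
Split $G=G'+G''$, where $G'$ keeps the off-diagonal entries of absolute value at most $\sqrt n$.

Condition on $x_i$. For $j\ne i$, the variables $|G''_{ij}|$ are independent, are at most $\Gamma$, and have mean at most $\kappa_4^4\Gamma^2/n^{3/2}$. The matrices $(G'_{ij})^2x_jx_j^\top$ are independent, have norm at most $n\Gamma$, and have mean $\preceq\kappa_4^4\Gamma I$. Apply Fact 2.1(a), use $n\ge\Gamma$, and take a union bound. With probability $0.99$, for all $i$,
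$$\sum_j|G''_{ij}|\le C\Gamma^{3/2}\log n,\qquad\Big\|\sum_j(G'_{ij})^2x_jx_j^\top\Big\|\le Cn\Gamma\log n.\tag{12}$$

*The part $G''$.* We have $0\le\tilde{\mathbf E}[\ell_i^2\ell_j^2]\le(m_4(x_i)+m_4(x_j))/2$. By (12) and the definition of $\mathcal K$, this part contributes at most $Cn\Gamma^{3/2}\log n$ to (11).

*The part $G'$.* The matrix $\tilde{\mathbf E}[(w\otimes w)(w\otimes w)^\top]$ is positive semidefinite with trace 1. So this part contributes at most the norm of
$$Y=\sum_{i\ne j}\varepsilon_i\varepsilon_jG'_{ij}\;x_ix_i^\top\otimes x_jx_j^\top .$$
Let $B_i=\sum_j\varepsilon'_jG'_{ij}x_jx_j^\top$. By Fact 2.1(c), and then Fact 2.1(b) with (E3),
$$\mathbf E\|Y\|\le4\,\mathbf E\Big\|\sum_i\varepsilon_i\,x_ix_i^\top\otimes B_i\Big\|\le C\sqrt{n\Gamma\log n}\ \mathbf E\max_i\|B_i\| .$$
Now apply Fact 2.1(b) to the block-diagonal matrix $\bigoplus_iB_i$. By (12), $\mathbf E\max_i\|B_i\|\le C\Gamma\sqrt n\log n$. Hence $\mathbf E\|Y\|\le Cn(\Gamma\log n)^{3/2}$.

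Both bounds are uniform over $\mathcal K$. Substituting them into (11) and using Jensen's inequality,
$$\mathbf E_\varepsilon\sup_{\mathcal K}\frac1n\sum_i\varepsilon_im_3(x_i)\le C\sqrt{\frac{(\Gamma\log n)^{3/2}}n}\le\omega,$$
by the choice of $n$. ∎
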